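# ORTHONORMALITY IN THE FAST DATA PROJECTION METHOD: GLOBAL BOUNDS, AND THE EXACT RATE AND LARGE-RANK STABILITY THRESHOLD FOR WHITE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Fast Data Projection Method (FDPM) tracks an $L$-dimensional subspace of $\mathbb R^N$ with $O(NL)$ operations per sample. A theorem of Doukopoulos and Moustakides states that, for a sufficiently small step size $\mu$, its estimates approach orthonormality at an exponential rate $c_1+\mu c_2+o(\mu)$. We prove a non-asymptotic exponential bound for the nonlinear recursion, valid from every full-rank initial matrix with unit columns. The data must satisfy an excitation condition, but may be dependent and nonstationary. The bound covers every step size for the signal subspace and an explicit range for the noise subspace.

For white data we find the exact rate, for every signal step and every sufficiently small noise step. It gives $c_1\sim-10/L^2$ and $c_2\sim\mp4/N$. For white data, large $L$ and $\mu\le1/2$, we show that noise subspace tracking loses stability when $\mu(2-\mu)L^2/N$ crosses $5$. Finally, we give an $O(NL)$ modification that produces the same subspaces and, in exact arithmetic, is orthonormal after $L-1$ samples for any data.

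## 1. INTRODUCTION

### 1.1 Problem definition

Let $2\le L<N$. Nonzero vectors $\mathbf y(n)\in\mathbb R^N$ arrive one at a time, and we put $\mathbf x(n)=\mathbf y(n)/\|\mathbf y(n)\|$. FDPM [1] updates an $N\times L$ matrix $\mathbf U$ by

$$\mathbf r=\mathbf U^t\mathbf x,\qquad \mathbf U'=\text{normalize}\{(\mathbf U\pm\mu\,\mathbf x\mathbf r^t)\mathbf H\}.\tag{1}$$

A prime denotes the value after one step, and "normalize" scales each column to unit length. The matrix $\mathbf H$ is the Householder reflection exchanging $\mathbf u=\mathbf r/\|\mathbf r\|$ and $\mathbf e_1$. We take $\mathbf H=\mathbf I$ if $\mathbf r=\mathbf 0$ or $\mathbf u=\mathbf e_1$.

The "$+$" sign tracks the signal subspace and the "$-$" sign the noise subspace. The parameter $\mu\ge0$ is the normalized step size of [1]. With the "$-$" sign we always assume $\mu<1$, so that (1) preserves rank. The initial matrix is nonrandom, of full rank, and has unit columns. Put

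$$\mathbf G=\mathbf U^t\mathbf U,\qquad \mathbf E=\mathbf G-\mathbf I,\qquad e_o(n)=\mathbb E\|\mathbf E(n)\|_F^2 .$$

We address the following question.

> *For which initial matrices and step sizes does $e_o(n)$ decay exponentially, and at what rate?*

### 1.2 Literature review

The Data Projection Method (DPM) of Yang and Kaveh [3] applies Gram–Schmidt at every step, at cost $O(NL^2)$. Doukopoulos and Moustakides [1, 2] reduced the cost to $O(NL)$ by means of (1). The closest earlier result to ours is Theorem 1 of [1], whose proof is deferred to [2]. It asserts a rate $c_1+\mu c_2+o(\mu)$ with $c_1<0$ for sufficiently small $\mu$. Our comparisons refer to that statement, which specifies neither the constants, the admissible steps, nor the dependence on the initial matrix.

Other fast trackers designed for numerical stability include FOOJA [4], the stable YAST [5], and the DPM variant of [6]. Cheng et al. [7] recommend the restriction $\mu\le1$ to prevent overshoot in noise subspace tracking. We are not aware of a global non-asymptotic bound, a closed-form rate, or an orthonormality threshold for FDPM in this literature.

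Three ideas that we use come from numerical linear algebra. Moonen, Van Dooren and Vandewalle observed that column normalization tends to preserve orthogonality, and Edelman and Stewart [8] analyzed the effect. Shah and Detherage [9] used the determinant as a potential for a different procedure, which orthogonalizes random pairs of columns. Interlacing partial reorthogonalization with subspace updates appears in [10].

## 2. CONVERGENCE OF FDPM TOWARDS ORTHONORMALITY

### 2.1 The determinant recursion

Define

$$\beta=(1\pm\mu)^2-1,\qquad \tau=\frac{|\beta|}{1+\beta}=2\mu+O(\mu^2),\qquad \varphi(t)=t-1-\log t .$$

We have $\varphi(t)\ge\frac14\min\{(t-1)^2,1\}$. The eigenvalues $\lambda_i$ of $\mathbf G$ sum to $L$, so

$$V:=-\log\det\mathbf G=\sum_i\varphi(\lambda_i)\ge0 .$$

Let $\mathbf P$ be the orthogonal projector onto the range of $\mathbf U$, and put

$$d=(\mathbf{HGH})_{11},\qquad \delta=\|\mathbf{Px}\|^2-\|\mathbf r\|^2/d,\qquad \xi=\|(\mathbf P-\mathbf{UU}^t)\mathbf x\|^2 .$$

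**Lemma 1** *For every sample, $0\le\delta\le\xi\le\delta+(d-1)^2$, and*

$$V'\le V-\varphi(d)+\begin{cases}-\log(1+\tau\delta)&\text{for the "+" sign},\\ \tau\delta&\text{for the "−" sign}.\end{cases}\tag{2}$$

*Proof:* The case $\mathbf r=\mathbf 0$ is trivial. Otherwise,

$$h:=\|\mathbf r\|^2/d=(\mathbf x^t\mathbf{Uu})^2/\|\mathbf{Uu}\|^2\le\|\mathbf{Px}\|^2\le1 .$$

Expanding the square gives $\xi=\delta+h(d-1)^2$, which proves the first claim.

Before normalization, the new Gram matrix is

$$\mathbf H(\mathbf G+\beta\mathbf{rr}^t)\mathbf H=\mathbf{HGH}+\beta\|\mathbf r\|^2\mathbf e_1\mathbf e_1^t.\tag{3}$$

Its determinant is $(1+\beta\|\mathbf{Px}\|^2)\det\mathbf G$. The product of its diagonal entries is $(1+\beta h)\prod_jd_j$, where $d_j=(\mathbf{HGH})_{jj}$. Since $\sum_jd_j=L$,

$$V'=V-\sum_j\varphi(d_j)-\log\frac{1+\beta(h+\delta)}{1+\beta h}.$$

Keep only the term $j=1$ and use $0\le h\le h+\delta\le1$. ∎

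In particular, for the signal subspace $\det\mathbf G$ never decreases, whatever the data and the step size.

### 2.2 Global stability

In all one-step computations, expectations and probabilities are conditional on the past.

**Assumption A.** There are constants $\sigma>0$, $\kappa\ge1$ and $p>0$ such that, at every step and for every symmetric $\mathbf M$,

$$\mathbb E\{\mathbf{yy}^t\}\preceq\kappa\sigma^2\mathbf I,\qquad \mathbb P\{|\mathbf y^t\mathbf{My}|\ge\sigma^2\|\mathbf M\|_F\}\ge p .$$

To verify this assumption we use Gaussian hypercontractivity [11, Ch. 5]. A polynomial $Q$ of degree at most two in Gaussian variables satisfies $\|Q\|_\ell\le(\ell-1)\|Q\|_2$ for $\ell\ge2$, where $\|Q\|_\ell=(\mathbb E|Q|^\ell)^{1/\ell}$. The Paley–Zygmund inequality then gives

$$\mathbb P\{Q^2\ge\tfrac12\mathbb EQ^2\}\ge1/324.\tag{4}$$

Suppose $\mathbf y$ is a signal plus $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ noise that is independent of the signal and the past. Given the signal, $\mathbf y^t\mathbf{My}$ has variance at least $2\sigma^4\|\mathbf M\|_F^2$. Hence Assumption A holds with $p=1/324$ for *any* signal with uniformly bounded conditional second moments.

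The assumption also holds for i.i.d. data whose law is not carried by a cone $\{\mathbf y^t\mathbf{My}=0\}$ with $\mathbf M\ne\mathbf 0$. To see this, replace $\mathbf y$ by $\mathbf x$ and use compactness of $\{\|\mathbf M\|_F=1\}$.

Let $m_-,m_+\ge0$ be constants with $m_-\mathbf I\preceq\mathbb E\{\mathbf{xx}^t\}\preceq m_+\mathbf I$ at every step. The values $0$ and $1$ are always allowed. For i.i.d. centered Gaussian data with covariance condition number $\kappa$, one may take $1/(\kappa N)$ and $\kappa/N$.

We call the data *white* if the $\mathbf x(n)$ are independent and uniform on the sphere. We may then assume $\mathbf y\sim\mathcal N(\mathbf 0,\mathbf I)$, and we take $\kappa=1$, $p=1/324$ and $m_\pm=1/N$.

**Theorem 1** *Let Assumption A hold, and put $\gamma_0=p^3/(256\kappa^2L^2)$. For every initial matrix and every $n$,*

$$e_o(n)\le\frac3\theta\big[(\det\mathbf G(0))^{-\theta}-1\big](1-\gamma)^n\tag{5}$$

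*in each of the following cases, provided that $\gamma>0$:*

*(a) the "$+$" sign and any $\mu\ge0$, with $\theta=L$ and $\gamma=\max\{\gamma_0,\ \tau m_-/12\}$;*

*(b) the "$-$" sign and $\tau\le1/L$, with $\theta=L$ and $\gamma=\gamma_0-3\tau Lm_+$;*

*(c) the "$-$" sign, white data and $\tau\le1$, with $\theta=1$ and $\gamma=\gamma_0/8-\tau/(2N)$.*

*Proof:* Write $q=\|\mathbf E\|_F^2$. We have $(\lambda-1)^2\le3(e^{\varphi(\lambda)}-1)$. For $\lambda\le1$ this follows from $\varphi(\lambda)\ge(\lambda-1)^2/2$. For $\lambda=1+t>1$, expanding $e^t$ to fourth order reduces it to $(t-2)^2\ge0$. Summing over the eigenvalues,

$$q\le3(e^V-1)\le\tfrac3\theta(e^{\theta V}-1).$$

It therefore suffices to show

$$\mathbb Ee^{\theta(V'-V)}\le1-\gamma(1-e^{-\theta V}),\tag{6}$$

which says that $e^{\theta V}-1$ contracts in mean by the factor $1-\gamma$.

*Spectral estimates.* Put $\mathbf M=\mathbf{UEU}^t$ and $A=\|\mathbf M\|_F^2=\sum_i\lambda_i^2(\lambda_i-1)^2$. If all $\lambda_i\ge\frac12$, then $V\le q\le4A$. If exactly $j\ge1$ eigenvalues are below $\frac12$, then $\frac14\le q\le4A+j$. In that case $\sum_{\lambda_i>1}(\lambda_i-1)\ge j/2$, so $A\ge j^2/(4L)$. In both cases,

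$$q\ge\min\{V,\tfrac14\},\qquad q\le6LA,\qquad 4LA\ge\min\{LV,1\}.\tag{7}$$

With $B=L\min\{A,L\}$, this gives $4B\ge1-e^{-LV}$ and $\min\{q,L\}\le6B$.

*The gain from normalization.* We have $(d-1)\|\mathbf U^t\mathbf y\|^2=\mathbf y^t\mathbf{My}$. By Markov's inequality, $\|\mathbf U^t\mathbf y\|^2\le2\kappa\sigma^2L/p$ with probability at least $1-p/2$. So, with probability at least $p/2$,

$$(d-1)^2\ge\frac{p^2A}{4\kappa^2L^2},\qquad\text{and hence}\qquad L\varphi(d)\ge\frac{p^2B}{16\kappa^2L^2}.$$

Since $1-e^{-t}\ge t/2$ on $[0,1]$,

$$\mathbb Ee^{-L\varphi(d)}\le1-4\gamma_0B.\tag{8}$$

*Case (a).* Relations (2) and (8) give (6) with $\gamma=\gamma_0$. Lemma 1 and $\tau<1$ also give $V-V'\ge\frac\tau4\min\{\xi,1\}$. The function $\psi(t)=1-e^{-L\min\{t,1\}}$ is concave and vanishes at zero. Moreover $\xi\le q$ and $\mathbb E\xi\ge m_-q$. Thus

$$1-\mathbb Ee^{L(V'-V)}\ge\frac\tau4\mathbb E\psi(\xi)\ge\frac{\tau m_-}4\psi(q)\ge\frac{\tau m_-}{12}(1-e^{-LV}),$$

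where the last step uses (7) and $1-e^{-L/4}>1/3$.

*Case (b).* If $\theta\tau\le1$, then (2) gives

$$e^{\theta(V'-V)}\le e^{-\theta\varphi(d)}+2\theta\tau\delta .$$

Since $\delta\le\min\{\xi,\|\mathbf{Px}\|^2\}$, we have $\mathbb E\delta\le m_+\min\{q,L\}\le6m_+B$. By (8), the left side of (6) is at most $1-4B(\gamma_0-3\tau Lm_+)$, as required.

*Case (c).* Here $\operatorname{tr}\mathbf M=q$, so $\mathbb E(\mathbf y^t\mathbf{My})^2=q^2+2A\ge q/4$ in both spectral cases above. By (4) and Markov's inequality, $(d-1)^2\ge p^2q/(32L^2)$ with probability at least $p/2$. With $B_0=\min\{q,L\}$, this yields $\mathbb Ee^{-\varphi(d)}\le1-\gamma_0B_0/2$. As in case (b),

$$\mathbb Ee^{V'-V}\le1-4B_0\Big(\frac{\gamma_0}8-\frac\tau{2N}\Big).$$

Finally, $4B_0\ge1-e^{-V}$ by (7). ∎

The bound (5) has no remainder term and does not require $\mathbf U(0)$ to be nearly orthonormal. By the Borel–Cantelli lemma, it also gives almost sure exponential convergence. Its numerical constants are conservative, but we show next that the order $L^{-2}$ of $\gamma_0$ is correct.

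### 2.3 The exact rate for white data

Split $q=a+b$, where $a=2\|\mathbf{Ee}_1\|^2$ is the contribution of the first row and column. Put

$$\mathbf F=\mathbf{HEH},\qquad X=2\sum_{j\ge2}F_{1j}^2,\qquad Y=\sum_jF_{jj}^2,\qquad \zeta=\|\mathbf{Px}\|^2,\qquad S=\frac1{1+\beta\zeta}.$$

Let $\hat{\mathbf E}$ be obtained from $\mathbf F$ by setting the diagonal to zero and multiplying the first row and column by $\sqrt S$. Its two energies are

$$\hat a=SX,\qquad \hat b=q-X-Y.\tag{9}$$

We write $\mathbb E_0$ for expectation under the reference law in which $\mathbf u$ is uniform on the sphere and $\zeta$ is an independent $\mathrm{Beta}(\frac L2,\frac{N-L}2)$ variable.

**Lemma 2** *Fix $N,L,\mu$. As $\mathbf E\to\mathbf 0$, we have $E'_{ij}=\hat E_{ij}(1+O(\sqrt q))$, uniformly in the sample. For white data, $(\mathbf u,\zeta)$ has density $1+O(\sqrt q)$ relative to the reference law. Furthermore,*

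$$\mathbb E_0X=\frac{2q}{L+2},\qquad \mathbb E_0Y=\frac{2a}{L+2}+\frac{6b}{(L+1)(L+2)}.\tag{10}$$

*Proof:* The first claim follows from (3) and $\|\mathbf r\|^2=\zeta(1+O(\sqrt q))$.

For the second, write $\mathbf U=\mathbf{QG}^{1/2}$ and $\mathbf z=\mathbf Q^t\mathbf x$. Then $\zeta=\|\mathbf z\|^2$ has the stated Beta law and is independent of the uniform direction of $\mathbf z$. The direction $\mathbf u$ of $\mathbf G^{1/2}\mathbf z$ has density $(\det\mathbf G)^{-1/2}(\mathbf u^t\mathbf G^{-1}\mathbf u)^{-L/2}$.

Since $\mathbf E$ has zero diagonal, $\mathbb E_0F_{11}^2=\mathbb E_0(\mathbf u^t\mathbf{Eu})^2=2q/(L(L+2))$. The first formula in (10) follows from $X=2\|\mathbf{Eu}\|^2-2F_{11}^2$.

For the second formula, put $m=L-1$ and $\omega=1+u_1$, and write

$$\mathbf u=\begin{bmatrix}u_1\\ \sqrt{1-u_1^2}\,\mathbf v\end{bmatrix},\qquad \mathbf E=\begin{bmatrix}0&\mathbf f^t\\ \mathbf f&\mathbf C\end{bmatrix}.$$

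The vector $\mathbf v$ is uniform on the unit sphere of $\mathbb R^m$ and independent of $u_1$. Column $j+1$ of $\mathbf H$ is $(\sqrt{1-u_1^2}\,v_j,\ \mathbf e_j-\omega v_j\mathbf v)$. Hence $F_{j+1,j+1}=I_j+J_j$, where

$$I_j=2\sqrt{1-u_1^2}\,v_j(f_j-\omega v_j\mathbf f^t\mathbf v),\qquad J_j=-2\omega v_j(\mathbf{Cv})_j+\omega^2v_j^2\,\mathbf v^t\mathbf{Cv}.$$

These are respectively odd and even in $\mathbf v$, so $\mathbb E_0I_jJ_j=0$.

Let $D_i=m(m+2)\cdots(m+2i-2)$. We use the moments

$$\mathbb E_0\prod_jv_j^{2k_j}=\frac{\prod_j(2k_j-1)!!}{D_{\sum k_j}},\qquad \mathbb E_0\,\omega^i=\frac{D_i}{m(m+1)\cdots(m+i-1)}.$$

The latter holds because $\omega/2\sim\mathrm{Beta}(\frac m2,\frac m2)$. They give

$$\mathbb E_0\sum_jI_j^2=\frac{2a}{D_2}\mathbb E_0\{(1-u_1^2)(m-1+3u_1^2)\}=\frac{2(L-1)a}{L(L+2)},$$

$$\mathbb E_0\sum_jJ_j^2=b\,\mathbb E_0\Big\{\frac{4\omega^2}{D_2}-\frac{24\omega^3}{D_3}+\frac{6(m+8)\omega^4}{D_4}\Big\}=\frac{2(2L-1)b}{L(L+1)(L+2)}.$$

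Adding $\mathbb E_0F_{11}^2$ completes the proof. ∎

Put $s=\mathbb E_0S$ and $g=L-6/(L+1)$. By (9) and (10),

$$\mathbb E_0\begin{bmatrix}\hat a\\ \hat b\end{bmatrix}=\frac1{L+2}\begin{bmatrix}2s&2s\\ L-2&g\end{bmatrix}\begin{bmatrix}a\\ b\end{bmatrix}.\tag{11}$$

The largest eigenvalue of this map is

$$\rho=\frac{2s+g+\sqrt{(2s-g)^2+8s(L-2)}}{2(L+2)}.\tag{12}$$

Although (11) describes only small errors, $\rho$ governs the nonlinear recursion from every starting point.

**Theorem 2** *Let the data be white. Allow any $\mu\ge0$ with the "$+$" sign, and $\mu\le\mu_0(N,L)$ with the "$-$" sign, for a suitable $\mu_0(N,L)>0$. For every non-orthonormal initial matrix there are $C_1,C_2>0$ such that*

$$C_1\rho^n\le e_o(n)\le C_2\rho^n\qquad\text{for all }n.$$

*In particular, the exact rate is $\log\rho=c_1+\mu c_2+O(\mu^2)$, where*

$$c_1=-\frac{10}{L^2}+O(L^{-3}),\qquad c_2=\mp\frac4N\big(1+O(L^{-1})\big).\tag{13}$$

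*Proof:* The map (11) has a positive left eigenvector $(\alpha,1)$ for $\rho$, with $\alpha=1$ when $L=2$. Put $w=\alpha a+b$ and $v=\sqrt V$. Let $\tau_-=\tau$ for the "$-$" sign and $\tau_-=0$ for the "$+$" sign. Constants below may depend on $N,L,\mu$. For the "$-$" sign they can be chosen uniformly for small $\mu$.

*Local estimates.* Suppose $0<V\le\epsilon$, with $\epsilon$ small. Then $V$, $q$ and $w$ are comparable, and Lemma 2 gives

$$\mathbb Ew'=\rho w(1+O(v)).\tag{14}$$

The function $\mathbf E\mapsto\mathbb E_0\{X(\mathbf u^t\mathbf{Eu})^2\}$ is continuous and homogeneous of degree four. It is positive for every nonzero traceless $\mathbf E$. Since $d-1=\mathbf u^t\mathbf{Eu}$, Lemma 2 shows that $\mathbb E\{w'\varphi(d)\}$ is at least a positive constant times $V\,\mathbb Ew'$.

By (2) and concavity, $v'\le v+(\tau_-q-\varphi(d))/(2v)$. Thus, if $\tau_-$ is small enough, there is $c\in(0,1)$ with

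$$\mathbb E\{w'v'\}\le(1-c)v\,\mathbb Ew'.\tag{15}$$

*Two test functions.* Define

$$f_+=w(1+Kv)e^{\theta V},\qquad f_-=w\max\{1-Kv,0\},$$

where $\theta\ge1$ and $\theta\tau_-\le1$. By (2), $e^{\theta(V'-V)}\le e^q$. Hence (14) and (15) give, for $V\le\epsilon$,

$$\mathbb Ef_+'\le\rho we^{\theta V}(1+Cv)\big(1+K(1-c)v\big).$$

If also $Kv<1$, they give

$$\mathbb Ef_-'\ge\rho w(1-Cv)\big(1-K(1-c)v\big).$$

Here $C$ does not depend on $K$ or $\theta$. Decrease $\epsilon$ so that $C\sqrt\epsilon\le c/2$, and take $K=\max\{2C/c,\epsilon^{-1/2}\}$. Expanding the products shows that $\mathbb Ef_+'\le\rho f_+$ for $V\le\epsilon$. It also shows that $\mathbb Ef_-'\ge\rho f_-$ everywhere, since $f_-=0$ when $Kv\ge1$.

*Large errors.* For $V>\epsilon$, the ratio $w'/w$ is bounded and $V'\le V+1$. Therefore

$$\mathbb Ef_+'\le C'f_+\,\mathbb Ee^{-\theta\varphi(d)},$$

with $C'$ independent of $\theta$. By (7), $\|\mathbf M\|_F$ is bounded below in this region, and $|d-1|\ge|\mathbf x^t\mathbf{Mx}|/L$. So $\varphi(d)\ge c'(\mathbf x^t\mathbf M_0\mathbf x)^2$ for some $c'>0$, where $\mathbf M_0=\mathbf M/\|\mathbf M\|_F$.

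By Dini's theorem, $\mathbb E\exp\{-\theta c'(\mathbf x^t\mathbf M_0\mathbf x)^2\}\to0$ as $\theta\to\infty$, uniformly over symmetric $\mathbf M_0$ of unit norm. Choose $\theta$ so that this expectation is at most $\rho/C'$, and then $\mu_0$ so that $\theta\tau_-\le1$. Now $\mathbb Ef_+'\le\rho f_+$ everywhere, which proves the upper bound.

*The lower bound.* If $\mathbf E\ne\mathbf 0$, then $\mathbf E'=\mathbf 0$ requires $\mathbf u$ to be an eigenvector of $\mathbf E$. This has probability zero whenever $\mathbf x$ has a density. Thus $\mathbf E(n)\ne\mathbf 0$ for all $n$, almost surely. After decreasing $\mu_0$ if necessary, Theorem 1 gives $V(n)\to0$ almost surely. Hence $f_-$ has positive mean at some time, and iterating $\mathbb Ef_-'\ge\rho f_-$ proves the lower bound.

Finally, $s=1\mp2\mu L/N+O(\mu^2)$. At $s=1$, (12) gives $\rho=1-10/L^2+O(L^{-3})$ and $\partial_s\log\rho=2/L+O(L^{-2})$. This proves (13). ∎

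### 2.4 Loss of stability for the noise subspace

For the "$-$" sign, the coefficients in (13) have opposite signs. This suggests a transition when $\mu$ is of order $N/L^2$. The next theorem locates it.

**Theorem 3** *Consider the "$-$" sign with $\mu\le1/2$, and put $t=\mu(2-\mu)L^2/N$. For every $\eta\in(0,1)$ there is $L_0(\eta)$ such that, for white data and $N>L\ge L_0(\eta)$, the following hold.*

*(a) If $t\le5-\eta$, the probability that $\mathbf E(n)$ decays exponentially tends to one as $\mathbf E(0)\to\mathbf 0$.*

*(b) If $t\ge5+\eta$, there is $\epsilon_0>0$ such that, for every non-orthonormal initial matrix,*

$$\limsup_{n\to\infty}\|\mathbf E(n)\|_F\ge\epsilon_0\quad\text{almost surely}.\tag{16}$$

*Instability also occurs in the presence of a signal.*

*(c) For every $\nu>0$ there are $t_1(\nu)$ and $L_1(\nu)$ with the following property. Let the data be i.i.d. centered Gaussian with covariance $\sigma^2(\mathbf I+\mathbf K)$, where $\mathbf K\succeq\mathbf 0$ and $\operatorname{tr}\mathbf K\le\nu$. If $t\ge t_1(\nu)$ and $L\ge L_1(\nu)$, the conclusion of (b) holds.*

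*Proof:* For a constant $\chi>0$ to be chosen, put

$$\Phi(\mathbf E)=\log q-\frac{2\chi}L\,\frac aq,\qquad \Delta=\Phi(\hat{\mathbf E})-\Phi(\mathbf E).$$

We first determine the sign of the mean of $\Delta$. For given $(\mathbf u,\zeta)$, it is unchanged by scaling $\mathbf E$, so we set $q=1$. The asymptotic estimates refer to $L\to\infty$ and are uniform in $\mathbf E,N,\mu$.

*Moment bounds.* With $\mathbf g=\mathbf u-\mathbf e_1$, we have, for $j\ge2$,

$$F_{jj}=-\frac{2u_j(\mathbf{Eg})_j}{1-u_1}+\frac{u_j^2\,\mathbf g^t\mathbf{Eg}}{(1-u_1)^2}.$$

On $\{u_1\le\frac12\}$, therefore, $Y$ is at most an absolute constant times

$$Y_*=(\mathbf u^t\mathbf{Eu})^2+(\mathbf u^t\mathbf{Ee}_1)^2+\sum_ju_j^2(\mathbf{Eu})_j^2+\sum_ju_j^2E_{j1}^2 .$$

Its reference mean is $O(L^{-2}+a/L)$. Each summand is the square of a homogeneous polynomial of degree at most two. Hypercontractivity transfers to such polynomials on the sphere, because a Gaussian vector has independent length and direction. Using also $X\le2\|\mathbf{Eu}\|^2$, we obtain under the reference law, for each fixed $\ell$,

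$$\|Y_*\|_\ell=O(L^{-2}+a/L),\qquad \|X\|_\ell=O(1/L).\tag{17}$$

Consequently the event $\Omega=\{u_1\le\frac12,\ X\le L^{-1/2},\ Y_*\le L^{-1/2}\}$ fails with probability smaller than any fixed power of $1/L$.

Let $\varepsilon_i$ be the eigenvalues of $\mathbf E$, and $\tilde u_i$ the coordinates of $\mathbf u$ in an eigenbasis. Then

$$X=2\sum_{i<j}(\varepsilon_i-\varepsilon_j)^2\tilde u_i^2\tilde u_j^2 .$$

The extreme eigenvalues differ by at least $L^{-1/2}$. Keeping only their term, and using $X\le1$, gives $\|\log X\|_\ell=O(\log L)$.

Put $W=(S-1)X$. Since $1\le S\le4$, (9) gives

$$\hat q=1-Y+W\in[X,4],\qquad \hat a=X+W.$$

Thus $\|\Delta\|_\ell=O(\log L)$, and the complement of $\Omega$ contributes $o(L^{-2})$ to all the means below. On $\Omega$, uniformly,

$$\Delta=(1+o(1))W-(1+o(1))Y-(1+o(1))\frac{2\chi X}L+\frac{2\chi a}L.\tag{18}$$

*White data.* By (10) and (18),

$$L^2\,\mathbb E_0\Delta=(2+o(1))L(s-1)-6-4\chi+(2\chi-2+o(1))La+o(1).$$

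We have $|\beta|\zeta\le S-1\le|\beta|\zeta+4\beta^2\zeta^2$, together with $\mathbb E_0\zeta=L/N$ and $\mathbb E_0\zeta^2\le2L^2/N^2$. Hence

$$t\le L(s-1)\le t+8t^2/L.$$

In case (a), the choice $\chi=1-\eta/4$ gives $L^2\mathbb E_0\Delta\le-\eta/2$ for large $L$. In case (b), the choice $\chi=1+\eta/4$ gives $L^2\mathbb E_0\Delta\ge\eta/2$.

*Signal plus noise.* Relative to the uniform law, $\mathbf x$ has density

$$\Lambda=\det(\mathbf I+\mathbf K)^{-1/2}\big(\mathbf x^t(\mathbf I+\mathbf K)^{-1}\mathbf x\big)^{-N/2}\ge e^{-\nu/2}.$$

This density is the conditional mean, given $\mathbf x$, of the Gaussian likelihood ratio. By Jensen's inequality and a Gaussian integral, its moment of order $1+1/(2\nu)$ under the uniform law is at most $\det(\mathbf I-\mathbf K/(2\nu))^{-1/2}\le\sqrt2$.

By Hölder's inequality and Lemma 2, when the unscaled error is small enough, every nonnegative $f(\mathbf u,\zeta)$ satisfies

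$$\tfrac12e^{-\nu/2}\,\mathbb E_0f\le\mathbb Ef\le3\,(\mathbb E_0f^{2\nu+1})^{1/(2\nu+1)}.$$

Apply the lower bound to $W\mathbf 1_\Omega$. Apply the upper bound, with (17), to the negative terms in (18) and to the contribution outside $\Omega$. For positive constants depending only on $\nu$, we get

$$L^2\,\mathbb E\Delta\ge c_\nu t-C_\nu(1+La+\chi)+2\chi La-o(1).$$

With $\chi=C_\nu$, this is at least $1$ when $t$ and $L$ are large enough.

*The nonlinear recursion.* Now fix $N,L,\mu$, with $2\chi/L\le1$. Lemma 2 gives $\Phi(\mathbf E')-\Phi(\hat{\mathbf E})=O(\sqrt q)$. So there is a region $0<\|\mathbf E\|_F\le\epsilon_0$ on which the true increments of $\Phi$ have bounded conditional second moments. For some $c>0$, their conditional means there are at most $-c$ in case (a), and at least $c$ in cases (b) and (c).

Let $M_n$ be the martingale obtained by summing the centered increments over the steps that start in this region. Then $M_n/n\to0$ almost surely. As in Theorem 2, a nonzero error almost surely never becomes zero.

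In cases (b) and (c), a trajectory that eventually stayed in the region would have $\Phi\to+\infty$. This is impossible, so (16) holds.

In case (a), the martingale Hájek–Rényi inequality [12] gives

$$\mathbb P\{M_n\ge R+cn/2\text{ for some }n\}\le\sum_{n\ge1}\frac{\mathbb E(M_n-M_{n-1})^2}{(R+cn/2)^2}.$$

The right side tends to zero as $R\to\infty$, uniformly in the initial matrix. Suppose that $\Phi(\mathbf E(0))+R+1<\log\epsilon_0^2$. Outside the exceptional event, induction shows that the trajectory stays in the region and that $\Phi(\mathbf E(n))\le\Phi(\mathbf E(0))+R-cn/2$. ∎

Relation (16) implies $\sum_ne_o(n)=\infty$. A restriction on the step size is therefore unnecessary for the signal subspace, but necessary in general for the noise subspace. In particular, the order $N/L^2$ of the range in Theorem 1(c) cannot be improved.

Part (c) applies, for example, when the full noise subspace of a fixed number of sources is tracked with bounded $\operatorname{tr}\mathbf K$. Every fixed $\mu\in(0,\frac12]$ is then unstable for all large $N$. This does not contradict [1], where the dimensions are fixed before $\mu$ is taken small.

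### 2.5 A split FDPM with finite recovery time

A small change removes both the $L^2$ time scale and the instability. Let a counter $k$ run cyclically through $1,\dots,L-1$, starting at $1$. At each sample:

1. Write $\mathbf U=[\mathbf U_1\ \mathbf U_2]$, where $\mathbf U_1$ has $k$ columns.
2. Apply (1) separately to the two blocks, obtaining $\mathbf U_1'$ and $\mathbf U_2'$.
3. Replace the first column $\mathbf b$ of $\mathbf U_2'$ by the normalization of $\mathbf b-\mathbf U_1'(\mathbf U_1')^t\mathbf b$.

The cost remains $O(NL)$.

**Theorem 4** *For any sequence of nonzero samples and either sign, with $\mu<1$ for the "$-$" sign, the split FDPM has the following properties.*

*(a) It produces the same subspaces as FDPM.*

*(b) $\mathbf U(n)$ is exactly orthonormal for all $n\ge L-1$. If the estimate is replaced at any time by a full-rank matrix, orthonormality returns within $2L-3$ steps.*

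*(c) There are $C,\epsilon_0>0$, depending only on $L$, $\mu$ and the sign, with the following property. If $\mathbf U(0)$ is orthonormal and each step is followed by an arbitrary perturbation of Frobenius norm at most $\epsilon\le\epsilon_0$, then $\sup_n\|\mathbf E(n)\|_F\le C\epsilon$.*

*Proof:* Both algorithms multiply $(\mathbf I\pm\mu\mathbf{xx}^t)\mathbf U$ on the right by an invertible matrix. This proves (a).

Let $\mathbf J$ be the block diagonal matrix of the two reflections. Before normalization, the Gram matrix is

$$\mathbf\Gamma=\mathbf{JGJ}+\beta\mathbf{zz}^t,\qquad \mathbf z=\|\mathbf U_1^t\mathbf x\|\mathbf e_1+\|\mathbf U_2^t\mathbf x\|\mathbf e_{k+1}.$$

We make two observations.

- If the leading $k\times k$ block of $\mathbf\Gamma$ is diagonal, the first $k+1$ output columns are orthonormal. This applies when $k=1$ or when $\mathbf U_1$ is orthonormal.
- If $\mathbf G=\mathbf I$, the only possible nonzero off-diagonal entries of $\mathbf\Gamma$ are at $(1,k+1)$ and $(k+1,1)$. Step 3 then makes the whole output orthonormal.

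Induction over a cycle proves (b), since at most $L-2$ steps precede the start of the next cycle.

For (c), the unperturbed output Gram matrix is a smooth function of the positive definite matrix $\mathbf\Gamma$. When $\mathbf G$ is near $\mathbf I$, the matrix $\mathbf\Gamma$ lies in a fixed compact set of positive definite matrices, whatever the sample.

Compare $\mathbf\Gamma$ with the matrices obtained by replacing $\mathbf{JGJ}$, or only its leading $k\times k$ block, by the identity. Writing $\mathbf E_{[k]}$ for the leading block of $\mathbf E$, the two observations give

$$\|\mathbf E'\|_F\le C_0(\|\mathbf E\|_F+\epsilon),\qquad \|\mathbf E'_{[k+1]}\|_F\le C_0(\mathbf 1_{k>1}\|\mathbf E_{[k]}\|_F+\epsilon).$$

The second inequality bounds the error at the end of a cycle by $C_1\epsilon$, independently of the error at its start. The first then bounds it by $C\epsilon$ throughout the next cycle. For small $\epsilon_0$, induction keeps $\mathbf G$ in the neighborhood where both inequalities hold. ∎

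## 3. NUMERICAL ILLUSTRATION

The table evaluates (12) for white data in the limit $\mu\to0$. It involves no simulation. The second row is the approximate number of samples that FDPM needs, asymptotically, to reduce $e_o$ by 100 dB. The third is the worst-case recovery time from Theorem 4(b).

| $L$ | 2 | 4 | 8 | 16 | 32 | 64 |
|---|---|---|---|---|---|---|
| $\rho$ | 0.5 | 0.7399 | 0.9038 | 0.9699 | 0.9915 | 0.9977 |
| FDPM, per 100 dB | 33 | 76 | 228 | 754 | 2690 | 10100 |
| Split FDPM, exact | 1 | 5 | 13 | 29 | 61 | 125 |

For the dimensions $N=8$, $L=4$ used in [1], the white-data rate is approximately $-0.301\mp0.402\,\mu$ for small $\mu$.

## 4. CONCLUSION

Under Assumption A, FDPM converges globally and exponentially towards orthonormality, for every signal step and an explicit range of noise steps. For white data, the exact rate is given by (12) for all signal steps and small noise steps. For white data, large $L$ and $\mu\le1/2$, the local stability threshold of the noise tracker is $\mu(2-\mu)L^2/N=5+o(1)$. The split algorithm recovers orthonormality in finitely many steps at the same order of cost.

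We have not determined the exact rate for a general covariance, nor whether convergence is global all the way up to the local threshold. Theorem 4(c) concerns additive perturbations and is not a full floating-point analysis.
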